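\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.}}

\begin{document}
\title{Resampling Replicates Undersmoothed Density Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of a clustering is defined through independent samples, but it is measured by
splitting or subsampling one data set. For regular statistics these are different things, even
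in the limit. We prove that for density-based clustering with a small bandwidth they are the same.
Take a kernel density estimate in the plane and discard small islands and holes from its level
sets. Then \emph{every} statistic of the remaining clusters has a resampling distribution that
approaches its true sampling distribution. No recentering or rescaling is needed, and each
subsample may keep 99\% of the data. The bound is nonasymptotic and uniform over levels and over a
H\"older class. For smooth densities we find, up to logarithms, the bandwidths at which this
stops: $n^{-1/4}$ for the clusters and $n^{-1/6}$ for the split levels of the cluster tree. The
conclusion for split levels extends to histograms in every higher dimension in which critical
percolation has no infinite cluster.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,\ldots,X_N$ be drawn independently from a distribution $P$ with density $p$. Following
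\citet{hartigan}, the clusters at level $\lambda$ are the connected components of
$\{p>\lambda\}$. As $\lambda$ varies they form the cluster tree. Both are estimated by replacing
$p$ with a kernel estimate of bandwidth $h$. An estimated clustering is called stable if another
sample from $P$ would give nearly the same answer.

Another sample is rarely available, so the data are reused. \citet{rsnw} split them into three
parts. \citet{benhur} compare overlapping subsamples, and \citet{monti} average over subsamples
to form a consensus. \citet{rsnw} close by suggesting that repeated splitting should reveal the
sampling uncertainty of an instability measure, and that $U$-statistics may be the way to show it.
Behind all of these proposals lies one question. When does resampling a single data set tell us
what new data would have done?

The classical answer is discouraging. Suppose a statistic $T$ uses a fraction $\theta$ of the
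data, and let $\bar T$ be its average over all splits. Then $\Var\bar T\le\theta\Var T$
\citep{hoeffding}, with equality for linear statistics. The splits inherit the accidents of the
data set, and averaging does not remove them. If a decision depends on the sign of a sample mean
whose expectation is zero, half of all new samples will support it. The fraction of half-samples
that support it is asymptotically uniform on $[0,1]$; compare \citet{buhlmann}. The general theory
of subsampling therefore takes $\theta\to0$ \citep{politis}. Bootstrap theory for level sets and
cluster trees \citep{chen,kim} recenters at the estimate and passes through Gaussian
approximations to the density error.

We show that undersmoothed density clusters behave differently.
\begin{enumerate}
\item In the plane, $\Var\bar T/\Var T$ tends to zero for every statistic of the clusters, once
small islands and holes are discarded (Theorem~\ref{thm:main}). Consequently the distribution of
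$T$ over splits approaches its distribution over new data sets. Nothing is assumed about the
level. It may be a critical value of $p$ or the height of a plateau, where the clusters are least
stable.
\item For smooth densities this holds when $h\ll n^{-1/4}$, where $n$ is the subsample size. For
the split levels of the tree it persists up to $n^{-1/6}$, the order of the bandwidth that
minimizes mean squared error. Both thresholds are sharp up to logarithms
(Theorems~\ref{thm:fail} and~\ref{thm:split}).
\item For histograms, the statement about split levels holds in any dimension $d\ge3$ in which
critical site percolation has no infinite cluster (Theorem~\ref{thm:high}).
\end{enumerate}
Small bandwidths are the ones that stability selects. \citet{rsnw} recommend the smallest $h$
whose total variation instability is below a fixed tolerance. In the plane that instability is
$O_P((nh^2)^{-1/2})$, so the rule points to $h$ of order $n^{-1/2}$. Our results cover this range,
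although the density estimate is not even consistent there.

The mechanism is noise sensitivity, discovered for percolation by \citet{bks}. Our variance
inequality adapts an argument of \citet{ss}, who also had the idea of exploring interfaces;
\citet{lpy} give a version for Poisson processes. Noise sensitivity of critical crossings is known
for the Boolean model \citep{abgm} and for smooth Gaussian fields \citep{gv}. The closest earlier
statements are in \citet{abgm} and \citet{ahlberg}, who show that the crossing probability of a
random thinning hardly depends on the configuration being thinned. Those results concern
homogeneous models at or near criticality. Here the sample size is fixed, the density varies, and
the level, the number of points per window and the statistic are all arbitrary. The uniformity
comes from the crossing theorem of \citet{kst}.

Section~\ref{sec:prelim} gives notation and assumptions. Section~\ref{sec:var} states the variance
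inequality, which is not specific to clustering. The main results are in Section~\ref{sec:stab}.
Sections~\ref{sec:ex} and~\ref{sec:disc} contain examples and discussion, and
Section~\ref{sec:proofs} contains the proofs. The letters $c$ and $C$ stand for positive constants
that may differ from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $B(x,r)$ for a closed ball and $\sd$ for standard deviation. A continuum is a compact
connected set. The data are $D=(X_1,\ldots,X_N)$. A statistic is a square integrable function
$T=T(X_1,\ldots,X_M)$ with $M<N$. It need not be symmetric. For a uniformly random permutation
$\pi$ of $\{1,\ldots,N\}$, independent of $D$, put
\[
\theta=M/N,\qquad T^*=T(X_{\pi(1)},\ldots,X_{\pi(M)}),\qquad \bar T=\E(T^*\mid D).
\]
The law of $T$ is its \emph{sampling distribution}. The law of $T^*$ given $D$ is its
\emph{resampling distribution}. We compare them by
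\[
\mathcal D(T)=\E\sup_{y\in\R}\bigl|\PP(T^*\le y\mid D)-\PP(T\le y)\bigr|.
\]
Strictly increasing transformations of $T$ do not change $\mathcal D(T)$. In particular it does
not become small merely because the fluctuations of $T$ shrink.

\subsection{Assumptions}

Except in Sections~\ref{sec:var} and~\ref{sec:high}, the dimension is $d=2$.
\begin{itemize}
\item[(A0)] \textit{Compact support.} The density $p$ vanishes outside a compact set.
\item[(A1)] \textit{H\"older root.} For some $H>0$ and $\alpha\in(0,1]$,
$|\sqrt{p(x)}-\sqrt{p(y)}|\le H\|x-y\|^\alpha$ for all $x,y\in\R^d$.
\item[(K)] \textit{Kernel.} $K(x)=k(\|x\|)$ is a probability density with $k=0$ on $[1,\infty)$.
On $[0,1)$, $k$ is either constant, or continuous and strictly decreasing.
\end{itemize}
Every Lipschitz density satisfies (A1) with $\alpha=1/2$. Every compactly supported $C^2$ density
satisfies it with $\alpha=1$, because $\|\nabla p\|^2\le2p\sup\|\nabla^2p\|$. Under (A1), $p$ is
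bounded in terms of $H$ and $\alpha$. Condition (K) allows the spherical, Epanechnikov and
triweight kernels, and is assumed throughout.

Let $A_1,A_2$ be disjoint closed balls of positive radius. Their \emph{split level} $m$ is the
supremum of the $\lambda\ge0$ for which one component of $\{p>\lambda\}$ meets both, with
$\sup\emptyset=0$. The next assumption is used only in Theorem~\ref{thm:split}.
\begin{itemize}
\item[(A2)] \textit{Simple split.} The density is $C^2$, and $p>m>0$ on $A_1\cup A_2$. There is a
nondegenerate saddle $z$ with $p(z)=m$ such that $A_1$ and $A_2$ lie in different components of
$\{p\ge m\}\setminus\{z\}$. The two ascending directions at $z$ point into the components of
$\{p>m\}$ that contain $A_1$ and $A_2$.
\end{itemize}
This is how the tree splits when the critical points of $p$ at positive levels are nondegenerate
and have distinct values.

\subsection{Estimating the Density and the Clusters}

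From $n$ observations we form
\[
\hat p_h(x)=\frac1{nh^2}\sum_{i=1}^nK\Bigl(\frac{x-X_i}h\Bigr),\qquad p_h=\E\hat p_h,\qquad
\hat L=\hat L_h(\lambda)=\{\hat p_h>\lambda\},\quad\lambda\ge0 .
\]
The set $\hat L$ is open, and its components are the estimated clusters. We write $\hat m$ for the
split level of $A_1,A_2$ under $\hat p_h$. Thus $\hat m>\lambda$ exactly when a component of
$\hat L_h(\lambda)$ meets both balls.

\begin{definition}
Fix $\rho\in(0,1]$. Discard the components of $\hat L$ of diameter less than $\rho$. To each
remaining component $G$, add the components of $\R^2\setminus G$ of diameter less than $\rho$. The
resulting family of sets is the \emph{cleaned clustering} $\C$.
\end{definition}

We will only need $h/\rho$ to be small, so the cleaning can be very slight.

\section{The variance of repeated splitting}\label{sec:var}

In this section the sample space is arbitrary. Partition it into finitely many measurable
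\emph{blocks}. An \emph{exploration} opens blocks one at a time until it decides to stop. On
opening a block, it learns which of $X_1,\ldots,X_M$ lie there, and their values. Each decision is
a measurable function of what has been learned and of an independent random seed. Let $J$ be the
union of the opened blocks, and let $\F$ be generated by the seed and everything learned. The
exploration has \emph{exposure} at most $\delta$ if
\[
\PP(x\in J)\le\delta\ \text{ for all }x,\qquad \PP(X_i\in J)\le\delta\ \text{ for all }i\le M .
\]
Explorations are only a device for proofs, and they may depend on $P$.

\begin{theorem}\label{thm:var}
For every statistic $T$ and every exploration with exposure at most $\delta$,
\[
\sd(\bar T)\le\frac{\sqrt{3\delta}\,\sd(T)+\|T-\E(T\mid\F)\|_2}{1-\theta}.
\]
\end{theorem}

So if $T$ can be computed while rarely looking at any given place, averaging over splits removes
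almost all of its variance. The following lemma turns this into a statement about distributions.

\begin{lemma}\label{lem:kolm}
If $\Var\PP(T^*>y\mid D)\le\zeta/4$ for all $y$, then $\mathcal D(T)\le2\zeta^{1/3}$.
\end{lemma}

\section{Stability}\label{sec:stab}

\subsection{Level Set Stability}

A \emph{cluster statistic} is a statistic of the form $T=\phi(\C_1,\ldots,\C_\ell)$. Each $\C_j$
is a cleaned clustering computed from a fixed subset of at most $n$ of the points
$X_1,\ldots,X_M$. Each has its own fixed level, and its own fixed bandwidth not exceeding $h$. The
function $\phi$ is arbitrary and may depend on $P$. Examples are the number of clusters, their
Hausdorff distance from the true clusters, and the disagreement between two parts of a split.

\begin{theorem}\label{thm:main}
There is a universal constant $c_0>0$ with the following property. Under (A0) and (A1), every
cluster statistic satisfies
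\[
\Var\bar T\le\zeta\Var T\quad\text{and}\quad\mathcal D(T)\le2\zeta^{1/3},\qquad\text{where}\qquad
\zeta=\frac{C\ell}{(1-\theta)^2}\Bigl(\frac h\rho+nh^{2+2\alpha}\Bigr)^{c_0}
\]
and $C$ depends only on $H$ and $\alpha$.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item If $\rho$ is fixed and $h=n^{-a}$ with $a>1/(2+2\alpha)$, then $\zeta$ is polynomially
small. It remains so if $\ell$ and $1/(1-\theta)$ grow like small powers of $n$. Thus deleting a
vanishing fraction of the data already acts like drawing a new sample. The theorem also covers
whole instability curves on a grid of bandwidths and levels, and any bandwidth selected from them.
\item For a three-way split, take $N=3n$ and $M=2n$. Let $T$ be the $P$-measure of the symmetric
difference between the cleaned level sets of the first two parts. The quantiles of $T$ over
repeated splits then estimate its quantiles over new data sets. For cleaned level sets, this
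confirms the suggestion of \citet{rsnw}.
\item Some cleaning is necessary. By Lemma~\ref{lem:gauss}, the conclusion fails for the event
that a given point lies in the raw set $\hat L$.
\end{enumerate}

The usual instability measures have the form
$d(\C,\C')=\int|\phi_w(\C)-\phi_w(\C')|\,d\mu(w)$, with indicators $\phi_w$ and a probability
measure $\mu$. For the symmetric difference, $\phi_w$ indicates that the point $w$ is in a cluster.
For the Rand distance, it indicates that the pair $w$ is in a common cluster. Let $\xi$ be the
expected distance between the cleaned clusterings of two independent samples of size $n$. Let
$\xi^*$ be the average distance over all pairs of subsamples of size $n$ from $D$, however much
they overlap. The function $w\mapsto\bar\phi_w(D)$ is the consensus clustering.

\begin{corollary}\label{cor:cons}
Assume (A0) and (A1), and define $\zeta$ with $\ell=1$ and $\theta=n/N$. Then
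\[
(1-\zeta)\,\xi\le\E\xi^*\le\xi,\qquad \E|\xi^*-\xi|\le\sqrt{2\zeta\xi}.
\]
If $D'$ is an independent data set, then
$\E\int(\bar\phi_w(D)-\bar\phi_w(D'))^2\,d\mu(w)\le\zeta\xi$.
\end{corollary}

The consensus is therefore reproducible across data sets even when the clustering is not.

For $C^2$ densities, Theorem~\ref{thm:main} asks for $nh^4\to0$. This cannot be relaxed by more
than a logarithm. From here on $M=n$.

\begin{theorem}\label{thm:fail}
Assume (A0), and let $p$ and $K$ be $C^2$. Suppose that $p(x)=\lambda>0$ and $\nabla p(x)\ne0$. Let
$h\to0$, $nh^4/\log n\to\infty$ and $\theta\to\theta_0\in(0,1)$. If $\rho$ is small enough, there
are points $x_n\to x$ such that the indicator $T$ that $x_n$ lies in a cleaned cluster at level
$\lambda$ satisfies $\Var\bar T\to\arcsin(\theta_0)/(2\pi)>0$.
\end{theorem}

\subsection{Stability for density cluster trees}

A split level is decided near a saddle, where the density is flat. Noise dominates there for a
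wider range of bandwidths.

\begin{theorem}\label{thm:split}
Assume (A0) and (A2). Let $K$ be $C^2$, and let $h\to0$ and $\theta\to\theta_0\in(0,1)$.
\begin{enumerate}
\item If $nh^6\log n\to0$, then $\mathcal D(\hat m)\to0$.
\item If $nh^6/\log^2n\to\infty$, then there are levels $\lambda_n$ with
$\Var\PP(\hat m^*>\lambda_n\mid D)\to\arcsin(\theta_0)/(2\pi)$. In particular
$\liminf\mathcal D(\hat m)>0$.
\end{enumerate}
\end{theorem}

In the second regime $\hat m$ is asymptotically linear. In the first, resampling recovers its
whole sampling distribution, including its location, without any knowledge of its rate of
convergence.

\subsection{Higher dimensions}\label{sec:high}

Let $d\ge3$, and estimate $p$ by the histogram on cubes of side $h$. Call a cube \emph{high} at
level $\lambda$ if the histogram exceeds $\lambda$ on it, or if it meets $A_1\cup A_2$. Let
$\hat m$ be the supremum of the $\lambda\ge0$ for which a chain of high cubes, consecutive ones
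sharing a face, joins $A_1$ to $A_2$. We need the following condition on the dimension.
\begin{itemize}
\item[(P)] Bernoulli site percolation on $\Z^d$ has no infinite cluster at its critical parameter
$q_c$.
\end{itemize}
It holds for all large $d$ \citep{hm}, and a proof for $d=3$ appears in the recent preprint
\citet{openai}. It is expected to hold for every $d\ge3$.

\begin{theorem}\label{thm:high}
Assume (A0), (A1) and (P). If $nh^d\ge1$, $nh^{d+2\alpha}\log^4n\to0$ and $\limsup\theta<1$, then
$\mathcal D(\hat m)\to0$.
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{An ambiguous split}

Under (A2), suppose the level is such that a sample of size $n$ joins $A_1$ and $A_2$ with
probability $1/2$. An analyst with $2n$ observations reports the fraction of half-samples that join
them. If $h=n^{-1/7}$, the report remains random. Its variance tends to $1/12$, as for a uniform
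variable. If $h=n^{-1/5}$, the report converges in probability to the correct value $1/2$. It also
does so if the analyst has only $1.01n$ observations and draws subsamples of size $n$.

\subsection{Single linkage and DBSCAN}

The spherical kernel with $\lambda=0$ gives single linkage. More generally, the proof of
Theorem~\ref{thm:main} uses only the following properties of $\hat L$. It is open, it increases
with the point set, it commutes with isometries, it is determined by the points within distance
$h$, and it satisfies \eqref{eq:contract} below. Call an observation a core point if at least a
prescribed number of observations lie at distance less than $2h/3$ from it. The union of the open
discs of radius $h/3$ about the core points has all these properties. So the theorem applies to the
core clusters of DBSCAN in the plane.

\section{Discussion}\label{sec:disc}

For undersmoothed density clusters, reusing the data is as informative about stability as
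repeating the experiment. This is a statement about reproducibility and not about accuracy. As
\citet{bendavid} emphasized, a stable clustering can be wrong. Our results show that a biased
procedure has its bias reproduced along with everything else.

Several questions remain. The exponent $c_0$ given by the proof is small, and we do not know the
best one. Our results for kernel estimates are planar. In higher dimensions we treat only split
levels of histograms, under (P); the same approach to kernels would need an analogue of (P) for
shot noise fields. Finally, we have not treated the bootstrap, or levels chosen by empirical
probability content.

\section{Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:var}.}
Assume $\E T=0$. Let $T=\sum_Sg_S$ be the Hoeffding decomposition over nonempty
$S\subset\{1,\ldots,M\}$. Thus $g_S$ depends on $(X_i)_{i\in S}$ and has mean zero in each of these
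variables. Put $T_j=\sum_{|S|=j}g_S$. The average $\bar T$ is the $U$-statistic whose kernel is the
symmetrization of $T$. Symmetrization preserves degrees and does not increase norms. So the
variance formula for $U$-statistics gives
\begin{equation}\label{eq:u}
\Var\bar T\le\sum_{j\ge1}\binom Mj\binom Nj^{-1}\|T_j\|_2^2\le\sum_{j\ge1}\theta^j\|T_j\|_2^2 .
\end{equation}

Let $U=\{i:X_i\notin J\}$. Fix a union of blocks $J_0$. Whether $J=J_0$ depends only on the seed
and on the indices and values of the points in $J_0$. Hence, given $\F$, the points
$(X_i)_{i\in U}$ are independent with law $P_J=P(\cdot\mid J^c)$. Define
\[
\Pi f=\mathbf 1_{J^c}\Bigl(f-\int f\,dP_J\Bigr),
\]
with $\Pi=0$ if $P(J)=1$. This is an orthogonal projection of $L_2(P)$. Let $\Pi_i$ denote its
action on the $i$th variable, and let $\Pi_S=\prod_{i\in S}\Pi_i$.

Given $\F$, decompose $T_j$ as a function of $(X_i)_{i\in U}$. For $S\subset U$ with $|S|=j$, only
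$g_S$ contributes to the Hoeffding component indexed by $S$. That component is $\Pi_Sg_S$, and its
norm under $P_J^{\otimes S}$ is at least its norm under $P^{\otimes S}$. Writing $\|\cdot\|$ for the
latter norm, with $J$ held fixed,
\[
\Var(T_j\mid\F)\ge\sum_{|S|=j}\mathbf 1\{S\subset U\}\|\Pi_Sg_S\|^2
\ge\sum_{|S|=j}\Bigl(\mathbf 1\{S\subset U\}\|g_S\|^2-\sum_{i\in S}\|(1-\Pi_i)g_S\|^2\Bigr).
\]
The second step uses $1-\Pi_S\le\sum_{i\in S}(1-\Pi_i)$ for commuting projections. If
$\int f\,dP=0$, then $(\int_{J^c}f\,dP)^2\le P(J)P(J^c)\|f\|^2$, and therefore
\[
\|(1-\Pi)f\|^2\le\int_Jf^2\,dP+P(J)\|f\|^2 .
\]
For nonrandom $f$ the right side has expectation at most $2\delta\|f\|^2$. Also
$\PP(S\subset U)\ge1-j\delta$. Hence $\E\Var(T_j\mid\F)\ge(1-3j\delta)\|T_j\|_2^2$, that is,
$\|\E(T_j\mid\F)\|_2^2\le3j\delta\|T_j\|_2^2$.

Let $e=\|T-\E(T\mid\F)\|_2$. Then
\[
\|T_j\|_2^2=\E[TT_j]=\E\bigl[T\,\E(T_j\mid\F)\bigr]+\E\bigl[(T-\E(T\mid\F))T_j\bigr]
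\le\bigl(\sqrt{3j\delta}\,\|T\|_2+e\bigr)\|T_j\|_2 .
\]
Insert this in \eqref{eq:u} and apply Minkowski's inequality. Both $\sum j\theta^j$ and
$\sum\theta^j$ are at most $(1-\theta)^{-2}$. \qed

\pf{Lemma~\ref{lem:kolm}}
We may assume $0<\zeta\le1$. Let $F$ and $F^*$ be the sampling and resampling distribution
functions, so that $\E F^*=F$. By monotone limits, the variance bound also holds for $F^*(y-)$. Let
$q=\lceil\zeta^{-1/3}\rceil$, and let $y_j$ be the $j/q$ quantile of $F$ for $0<j<q$. By
monotonicity, $\sup|F^*-F|$ is at most $1/q$ plus the largest discrepancy at the points $y_j$ and
$y_j-$. This largest discrepancy has mean at most $(2q\zeta/4)^{1/2}\le\zeta^{1/3}$. \qed

\bigskip
To prove Theorem~\ref{thm:main} we show that a long boundary rarely passes near a given point,
whatever the level. A qualitative result of this kind for associated fields is due to
\citet{alexander}. We use two known facts.
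\begin{itemize}
\item \emph{Harris inequality} \citep[Theorem 20.4]{lp}. Increasing events of a Poisson process are
positively correlated, and so are decreasing events.
\item \emph{Crossing theorem} \citep[Theorem 1]{kst}. There is an increasing homeomorphism $\psi$ of
$[0,1]$ with the following property. Take any positively associated bond percolation on $\Z^2$
that is invariant under the symmetries of the lattice, and any $j\ge1$. If
$[-10j,10j]\times[-j,j]$ is crossed the short way with probability $q$, then it is crossed the long
way with probability at least $\psi(q)$.
\end{itemize}
For $R\ge20$, let $\mathcal E(x,R)$ be the event that $\partial\hat L$ contains a continuum that
lies in the annulus $\{y:10h\le\|y-x\|\le Rh\}$ and joins its two boundary circles.

\begin{lemma}\label{lem:arm}
There are universal constants $C$ and $\gamma\in(0,1]$ such that, for all $p,n,h,\lambda,x$ and
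$R\ge20$, and with $B=B(x,2Rh)$,
\[
\PP(\mathcal E(x,R))\le CR^{-\gamma}+P(B)+\Bigl(n\int_B\bigl(\sqrt{p(y)}-\sqrt{p(x)}\bigr)^2dy\Bigr)^{1/2}.
\]
The same bound holds if one of the $n$ observations is fixed at $x$.
\end{lemma}

\noindent\textbf{Proof.}
Rescale so that $h=1$ and $x=0$. For a locally finite set $\omega$ and a threshold $\tau\ge0$, let
$O(\omega)=\{u:\sum_{y\in\omega}K(u-y)>\tau\}$. We first check that
\begin{equation}\label{eq:contract}
s\,\overline{O(\omega)}\subset O(s\omega)\qquad\text{for }0<s<1 .
\end{equation}
Let $u\in\overline{O(\omega)}$, and let $\bar k$ be the continuous extension of $k$ from $[0,1)$ to
$[0,1]$. Then
\[
\sum_yk(s\|u-y\|)\ \ge\sum_{\|u-y\|\le1}\bar k(\|u-y\|)\ \ge\ \tau .
\]
If $k$ is strictly decreasing and some $y$ has $0<\|u-y\|\le1$, the first inequality is strict. In
all other cases the middle sum bounds the kernel sum on a neighborhood of $u$. That neighborhood
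meets $O(\omega)$, so the second inequality is strict. This proves \eqref{eq:contract}.

\emph{Homogeneous case.} Let $\omega$ be a Poisson process of any constant intensity, let
$O=O(\omega)$, and let $r>0$. We claim that one of the open sets $O$ and $\R^2\setminus\overline O$
contains a lengthwise path across a $4r\times r$ rectangle with probability at least
$c_1=\min\{1/2,\psi(1/3)\}$.

Suppose $\R^2\setminus\overline O$ does so with probability less than $1/2$. By planar duality,
$\overline O$ contains a continuum crossing the rectangle the short way with probability at least
$1/2$. By \eqref{eq:contract}, for $1/2<s<1$, the set $O(s\omega)$ crosses a $4r\times(r/2)$
rectangle the short way with probability at least $1/2$. As $s\to1$, the law of $s\omega$ converges
to that of $\omega$ in total variation on bounded sets. So the same holds for $O$.

Declare an edge of $\eta\Z^2$ open if it lies in $O$, where $r/(4\eta)$ is an integer. This bond
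percolation has the symmetries of the lattice, and it is positively associated by the Harris
inequality. Since $O$ is open, for small $\eta$ the open edges cross a $5r\times(r/2)$ rectangle
the short way with probability at least $1/3$. By the crossing theorem they cross it the long way
with probability at least $\psi(1/3)$. The claim follows.

By the Harris inequality, with probability at least $c_1^4$ the annulus
$[-2r,2r]^2\setminus(-r,r)^2$ contains a circuit around the origin that avoids $\partial O$. These
events are independent for $r=10,10^2,\ldots$. Any one of them with $3r<R$ excludes
$\mathcal E(0,R)$. Hence $\PP(\mathcal E(0,R))\le CR^{-\gamma}$.

\emph{General case.} The event depends only on the observations in $B$, and not on an observation
at $x$. So let $n'\in\{n,n-1\}$ be the number of free observations. The total variation distance
between the laws ${\rm Binomial}(n',q)$ and ${\rm Poisson}(n'q)$ is at most $q$ \citep{bh}. Thus,
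on $B$, the sample is within $P(B)$ of a Poisson process of intensity $n'p$. Poisson processes with
intensities $f$ and $g$ have Hellinger affinity $\exp(-\frac12\|\sqrt f-\sqrt g\|_2^2)$, so their
total variation distance is at most $\|\sqrt f-\sqrt g\|_2$. Apply this on $B$ with $f=n'p$ and
$g\equiv n'p(x)$. \qed

\pf{Theorem~\ref{thm:main}}
Let $\beta=h/\rho+(nh^{2+2\alpha})^{1/2}$. We may assume $\beta\le1$, since
$\Var\bar T\le\Var T$. Partition the support into finitely many blocks of diameter at most the
smallest bandwidth in use. We construct an exploration that determines one cleaned clustering and
has exposure at most $C\beta^{\gamma/4}$. Running $\ell$ such explorations multiplies the exposure
by at most $\ell$. Theorem~\ref{thm:var} then gives the variance bound with $c_0=\gamma/8$. Since
$\mathbf 1\{T>y\}$ is also a cluster statistic, Lemma~\ref{lem:kolm} gives the bound on
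$\mathcal D(T)$. As $\beta$ increases with $n$ and $h$, we may suppose that the clustering uses
exactly $n$ points and bandwidth $h$.

\emph{The exploration.} Let $\Gamma$ be the union of the lines of a square grid with spacing
$\rho/2$ and a uniformly random offset. Tile the plane with closed regular hexagons, called cells,
of diameter $\eta<h$. A cell is \emph{mixed} if it meets both $\hat L$ and its complement. To
examine a cell, open all blocks within distance $h$ of it. This determines $\hat L$ on the cell.
Let $E$ be the smallest family that contains the cells meeting $\Gamma$ and every mixed cell
adjacent to one of its members. We find $E$ by examining only its members and their neighbors.

\emph{It determines the cleaned clustering.} Let $F$ be a connected component of the union of the
cells outside $E$. It lies in one grid square, so its diameter is less than $\rho$. The family $E$
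is connected and touches every such component. Hence $F$ has connected complement, and it is a
closed Jordan domain. Its boundary is covered by examined cells of $F$, none of which is mixed.
Therefore $\partial F$ lies entirely in $\hat L$ or entirely outside it, and we know which.

If $\partial F\cap\hat L=\emptyset$, replace $\hat L$ by $\hat L\setminus F$. This removes only
components of diameter less than $\rho$. If $\partial F$ lies in a component $G$ of $\hat L$,
replace $\hat L$ by $\hat L\cup F$. The other components that meet $F$ are contained in it, and so
are small. The set $G\cup F$ has the same diameter as $G$, and it arises from $G$ by adding
components of $\R^2\setminus G$ of diameter less than $\rho$. In both cases the cleaned clustering
is unchanged. Only finitely many $F$ need to be modified, and the resulting set is known to the
exploration.

\emph{Its exposure.} If $x\in J$, then $x$ is within $4h$ of a member of $E$. So either $\Gamma$
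meets $B(x,2Rh)$, which has probability at most $CRh/\rho$, or a chain of mixed cells crosses the
annulus in the definition of $\mathcal E(x,R)$. Every mixed cell meets $\partial\hat L$. If such
chains exist along a sequence $\eta\to0$, a Hausdorff limit of them shows that $\mathcal E(x,R)$
occurs. By Fatou's lemma, Lemma~\ref{lem:arm} and (A1),
\begin{equation}\label{eq:expo}
\limsup_{\eta\to0}\PP(x\in J)\le
C\Bigl(\frac{Rh}\rho+R^{-\gamma}+R^2h^2+R^2(nh^{2+2\alpha})^{1/2}\Bigr).
\end{equation}
Conditioning on $X_i$ gives the same bound for $\PP(X_i\in J)$. The event $\{x\in J\}$ depends on
$x$ only through its block, so there are finitely many probabilities to control. For small $\eta$
the exposure is therefore at most twice the right side of \eqref{eq:expo}. Take
$R=20\beta^{-1/4}$. \qed

\pf{Corollary~\ref{cor:cons}}
Let $\pi_w=\E\phi_w$. Then $\xi=2\int\pi_w(1-\pi_w)\,d\mu$ and
$\xi^*=2\int\bar\phi_w(1-\bar\phi_w)\,d\mu$. Theorem~\ref{thm:main} gives
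$\Var\bar\phi_w\le\zeta\pi_w(1-\pi_w)$. Both $\xi-\E\xi^*$ and the expectation in the last claim
equal $2\int\Var\bar\phi_w\,d\mu$, which is at most $\zeta\xi$. Finally,
$\E|\xi^*-\xi|\le2\int\E|\bar\phi_w-\pi_w|\,d\mu\le\sqrt{2\zeta\xi}$ by the Cauchy--Schwarz
inequality. \qed

\bigskip
For the next two theorems put $\sigma=(nh^2)^{-1/2}$. If $K$ is $C^2$ and $nh^2\ge\log n$,
Bernstein's inequality on a net of spacing $n^{-3}$ gives the standard bounds
\begin{equation}\label{eq:sup}
\|\hat p_h-p_h\|_\infty=O_P(\sigma\sqrt{\log n}),\qquad
\|\nabla\hat p_h-\nabla p_h\|_\infty=O_P(\sigma\sqrt{\log n}/h).
\end{equation}
If $p$ is $C^2$ with compact support, then $\|p_h-p\|_\infty\le Ch^2$ and $p_h\to p$ in $C^2$.

\begin{lemma}\label{lem:gauss}
Let $p$ be continuous, let $x_n\to x$ with $p(x)>0$, and let $h\to0$, $nh^2\to\infty$ and
$\theta\to\theta_0\in(0,1)$. If an indicator $T$ equals $\mathbf 1\{\hat p_h(x_n)>p_h(x_n)\}$ with
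probability tending to one, then $\Var\bar T\to\arcsin(\theta_0)/(2\pi)$.
\end{lemma}

\noindent\textbf{Proof.}
$\Var\bar T$ is the covariance between the values of $T$ on two independently chosen subsamples.
These share $(\theta_0+o_P(1))n$ points. By Lindeberg's theorem, the two standardized values of
$\hat p_h(x_n)$ converge to a normal pair with correlation $\theta_0$. Both coordinates of such a
pair are positive with probability $1/4+\arcsin(\theta_0)/(2\pi)$. \qed

\pf{Theorem~\ref{thm:fail}}
Choose $x_n\to x$ with $p_h(x_n)=\lambda$. By \eqref{eq:sup}, $\nabla\hat p_h\to\nabla p$
uniformly in probability. So, for small $\rho$ and with probability tending to one, $\hat p_h$ is
strictly increasing along the segment of length $2\rho$ centered at $x_n$ in the direction
$\nabla p(x)$. If $\hat p_h(x_n)>\lambda$, the forward half of the segment puts $x_n$ in a
component of diameter at least $\rho$. Otherwise the backward half avoids $\hat L$, so $x_n$ lies
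neither in a component nor in a small hole of one. Now apply Lemma~\ref{lem:gauss}. \qed

\pf{Theorem~\ref{thm:split}}
Choose orthonormal coordinates with $z=0$ and $p(x)=m+ax_1^2-bx_2^2+o(\|x\|^2)$, where $a,b>0$ and
the negative $x_1$-axis points into the component of $A_1$. Let $\kappa=2\sqrt{a/b}$ and
$Q_v=[-v,v]\times[-\kappa v,\kappa v]$. Fix $v_0$ so small that $Q_{2v_0}$ misses $A_1\cup A_2$
and, on $Q_{2v_0}$, we have $p\ge m/2$ and
\begin{equation}\label{eq:local}
\partial_1^2p\ge a,\qquad\partial_2^2p\le-b,\qquad
p(x)\le m-bx_2^2/2\ \text{ if }|x_2|\ge\kappa|x_1| .
\end{equation}
A crossing of $Q_v$ is a path in $Q_v$ that joins its vertical sides. There is $e_0>0$ such that:
\begin{itemize}
\item[(a)] $(-v_0,0)$ is joined to $A_1$, and $(v_0,0)$ to $A_2$, by paths in $\{p>m+e_0\}$;
\item[(b)] every path from $A_1$ to $A_2$ in $\{p\ge m-e_0\}$ contains a crossing of $Q_{v_0}$.
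\end{itemize}
Claim (a) follows from (A2). For (b), note that a decreasing intersection of continua is a
continuum. So (A2) implies that, for small $e_0$, no path joins $A_1$ to $A_2$ in
$\{p\ge m-e_0\}\setminus\operatorname{int}Q_{v_0}$. For small $e_0$, a path in $\{p\ge m-e_0\}$
also misses the horizontal sides of $Q_{v_0}$. If it contained no crossing, each of its excursions
into $Q_{v_0}$ could be replaced by a segment of one vertical side. By concavity $p\ge m-e_0$ on
these segments, which gives a contradiction.

\medskip\noindent
\emph{Part 1.} By Lemma~\ref{lem:kolm}, it suffices to show that $\Var\bar T\to0$ for
$T=\mathbf 1\{\hat m>\lambda\}$ and every sequence $\lambda=\lambda_n\ge0$. Passing to
subsequences, we may assume that $nh^4\to0$ or that $nh^4$ is bounded away from zero.

Suppose $nh^4\to0$. Take $\rho$ smaller than the diameters of $A_1,A_2$ and the distance between
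them. Neither ball fits in a hole of diameter less than $\rho$. So $T=1$ exactly when a cleaned
cluster meets both balls, and Theorem~\ref{thm:main} applies with $\alpha=1$.

Now suppose $nh^4$ is bounded away from zero. Fix a small $\epsilon>0$ and put
\[
u=\epsilon\sigma/h=\epsilon(nh^4)^{-1/2}\le v_0/2 .
\]
Since $nh^6\log n\to0$, we have $h=o(u)$ and $\sigma\sqrt{\log n}=o(u^2)$. By \eqref{eq:sup}
there is $e_n=o(u^2)$ such that $\|\hat p_h-p\|_\infty\le e_n$ with probability tending to one. If
$|\lambda-m|>e_n$, then $T$ is constant on this event and $\Var T\to0$. So assume
$|\lambda-m|\le e_n$.

\emph{Step 1: good lines.} Call $v$ \emph{good} if
$\{y\in[-\kappa v_0,\kappa v_0]:\hat p_h(v,y)>\lambda\}$ is an interval. We show that $[u/2,u]$
contains a good value with probability tending to one. The same argument applies to $[-u,-u/2]$.

Fix $q$ and take equally spaced values $v_1,\ldots,v_q$ in $[u/2,u]$. By \eqref{eq:local}, for
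large $n$ the function $f_i(y)=p_h(v_i,y)-\lambda$ is concave on $[-\kappa v_0,\kappa v_0]$, with
$f_i(0)\ge cu^2$ and $f_i(\pm\kappa u)<0$. Also $|f_i'|\le Cu$ on $[-\kappa u,\kappa u]$. So $f_i$
has two zeros $y_i^\pm$, with $cu\le\pm y_i^\pm\le\kappa u$. By concavity, and because $f_i''$ is
bounded and $h=o(u)$, there is $c_2>0$, not depending on $q$, such that
\[
|f_i(y)|\ge c_2u|y-y_i^\pm|\ \text{ for }\pm y\ge0,\qquad
|f_i'(y)|\ge c_2u\ \text{ for }|y-y_i^\pm|\le h .
\]
Define
\[
G_i^\pm(s)=\frac{(\hat p_h-p_h)(v_i,y_i^\pm+sh)}\sigma,\qquad
\|G\|_*=\sup_{s\in\R}\frac{|G(s)|+|G'(s)|}{1+|s|}.
\]
Suppose that $\|G_i^+\|_*$ and $\|G_i^-\|_*$ are both less than $c_2\epsilon/2$. Since
$uh=\epsilon\sigma$, the function $\hat p_h(v_i,\cdot)-\lambda$ is then strictly monotone within
distance $h$ of each zero, and it has the sign of $f_i$ elsewhere. So $v_i$ is good.

Let $\mathbb B$ be the separable Banach space of $C^1$ functions with
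$|G(s)|+|G'(s)|=o(|s|)$ at infinity, under the norm $\|\cdot\|_*$. Each $G_i^\pm(s)$ and its first
two derivatives are centered, with variances bounded uniformly in $s$ and $n$. Hence
\[
\E\int\bigl(G^2+(G')^2+(G'')^2\bigr)(1+|s|)^{-3/2}\,ds\le C\qquad\text{for }G=G_i^\pm .
\]
Sets on which this integral is bounded are relatively compact in $\mathbb B$, by the Sobolev
inequality on unit intervals and the Arzel\`a--Ascoli theorem. So the processes are tight. The $2q$
points $(v_i,y_i^\pm)$ are at mutual distances much larger than $h$, and $p\to m$ at each of them.
By Lindeberg's theorem, the $G_i^\pm$ converge jointly to independent centered Gaussian elements of
$\mathbb B$, each with covariance $m\int K(x)K(x+(0,s-s'))\,dx$. A centered Gaussian law on a
separable Banach space charges every ball about zero. Let $\pi_\epsilon>0$ be the mass of the open
ball of radius $c_2\epsilon/2$. The probability that no $v_i$ is good has limit superior at most
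$(1-\pi_\epsilon^2)^q$, and $q$ is arbitrary.

\emph{Step 2: localization.} Suppose that $\|\hat p_h-p\|_\infty\le e_n$, that
$v^-\in[-u,-u/2]$ and $v^+\in[u/2,u]$ are good, and that $n$ is large. We claim that, for every
$v\in[u,2u]$, $T=1$ exactly when $\hat L$ contains a crossing of $Q_v$.

If $T=1$, then (b) gives a crossing of $Q_{v_0}$ in $\hat L$. By \eqref{eq:local} it avoids the set
where $|x_1|\le v$ and $|x_2|\ge\kappa v$, so it contains a crossing of $Q_v$. Conversely, a
crossing of $Q_v$ in $\hat L$ meets the two good intervals. These contain the points $(v^\pm,0)$,
which are joined in $\hat L$ to $(\pm v_0,0)$ along the axis. By (a), $T=1$.

\emph{Step 3: exploration.} Choose $v$ uniformly in $[u,2u]$. Run the exploration from the proof of
Theorem~\ref{thm:main} with $\Gamma=\partial Q_v$, using only cells that meet $Q_v$. The unexplored
domains $F$ lie inside $Q_v$. If $\partial F\subset\hat L$, a path through $F$ can be rerouted along
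$\partial F$. Otherwise no crossing in $\hat L$ enters $F$. So the exploration determines whether
$Q_v$ is crossed. By Steps 1 and 2, $\|T-\E(T\mid\F)\|_2\to0$.

Only points $x$ within $4h$ of $Q_{2u}$ can lie in $J$. For fixed $R$ and large $n$, we have
$\|\nabla\sqrt p\|\le Cu$ on $B(x,2Rh)$. The last term in Lemma~\ref{lem:arm} is then at most
$C\sqrt n\,R^2h^2u=CR^2\epsilon$. As in \eqref{eq:expo}, for small $\eta$ the exposure is at most
\[
C\bigl(Rh/u+R^{-\gamma}+R^2h^2+R^2\epsilon\bigr).
\]
Theorem~\ref{thm:var} gives $\limsup\Var\bar T\le C(R^{-\gamma}+R^2\epsilon)$. Let $\epsilon\to0$,
and then $R\to\infty$.

\medskip\noindent
\emph{Part 2.} Since $p_h\to p$ in $C^2$, the function $p_h$ has a critical point $z_h\to0$. Let
$g=\|\nabla\hat p_h-\nabla p_h\|_\infty$. At distance $s$ from $z_h$ along the horizontal line in
$Q_{v_0}$, \eqref{eq:local} gives
\[
\hat p_h\ge\hat p_h(z_h)+as^2/2-gs\ge\hat p_h(z_h)-g^2/(2a).
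\]
Along the vertical line through $z_h$, similarly, $\hat p_h\le\hat p_h(z_h)+g^2/(2b)$. By (a), (b)
and uniform consistency, $|\hat m-\hat p_h(z_h)|\le Cg^2$ with probability tending to one. By
\eqref{eq:sup}, $g^2=O_P(\sigma\log n/\sqrt{nh^6})=o_P(\sigma)$. Since
$(\hat p_h(z_h)-p_h(z_h))/\sigma$ has a nondegenerate normal limit, Lemma~\ref{lem:gauss} applies to
$T=\mathbf 1\{\hat m>p_h(z_h)\}$. Finally,
$\mathcal D(\hat m)\ge\E|\bar T-\E T|\ge\Var\bar T$. \qed

\pf{Theorem~\ref{thm:high}}
We use the following standard consequence of the slab theorem of \citet{gm} for site percolation;
see \citet[Lemma 7.78]{grimmett} for the bond form. If $d\ge3$ and $q>q_c$, there are $L$ and $c>0$
such that, for all $r\ge L$, any two sites of $[-r,r]^{d-1}\times[1,L]$ are joined by an open path
inside this slab with probability at least $c$. Let $\Lambda_r(v)$ be the box of radius $r$ about
$v$ in $\Z^d$. By positive association, any two sites of a shell
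$\Lambda_{r+L}(v)\setminus\Lambda_r(v)$ are joined inside it with probability at least $c^3$.

As before, it suffices to show that $\Var\bar T\to0$ for $T=\mathbf 1\{\hat m>\lambda_n\}$ with
$\lambda_n\ge0$. Identify cubes with sites, and put
$q_v=\PP\bigl({\rm Poisson}(nP(v))>\lambda_nnh^d\bigr)$. Fix a small $\epsilon>0$ and let
$r_n=\lceil\log^2n\rceil$. For $w\in\Lambda_{r_n}(v)$ and large $n$,
\[
|q_v-q_w|\le\bigl|\sqrt{nP(v)}-\sqrt{nP(w)}\bigr|\le C\sqrt{nh^d}\,(r_nh)^\alpha\le\epsilon .
\]
Call $v$ \emph{deep} if $q_v\ge q_c+2\epsilon$.

\emph{Deep cubes do not matter.} First let the sample size be Poisson with mean $n$, so that the
counts are independent. Suppose that changing the state of a deep cube $v$ changes $T$. Since
$r_nh\to0$, two neighbors of $v$ are then joined to the boundary of $\Lambda_{r_n}(v)$, but not to
each other, by high cubes of $\Lambda_{r_n}(v)\setminus\{v\}$. Every cube in this box is high with
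probability at least $q_c+\epsilon$. Fix the two neighbors and reveal the shells from the inside
out. As long as both clusters reach the current boundary, the next shell joins them with
conditional probability at least $c^3$. So the event has probability at most $Ce^{-cr_n}$.

There are at most $Cn$ deep cubes. Replacing their counts, one at a time, by independent Poisson
copies therefore changes $T$ with probability at most $Cne^{-cr_n}$. Conditioning the original
sample size to equal $n$ multiplies this probability by at most $C\sqrt n$, so it still tends to
zero.

\emph{The exploration.} The blocks are the cubes. The seed consists of the replacement counts and a
hyperplane, chosen uniformly from a fixed interval of parallel hyperplanes that strictly separate
$A_1$ from $A_2$. Starting from the cubes that meet the hyperplane, follow all chains of high
cubes, stopping at cubes that meet $A_1\cup A_2$. For a deep cube, use the replacement count and do
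not open the block. This determines the value of $T$ after replacement. Hence
$\|T-\E(T\mid\F)\|_2\to0$.

Fix an integer $R$. A cube $v$ that is not deep is opened only if the hyperplane passes within
$CRh$ of it, or if cubes other than $v$ with counts above the threshold join a neighbor of $v$ to
the boundary of $\Lambda_R(v)$. Let $a_R(q)$ be the probability of such a connection in site
percolation with parameter $q$. In $\Lambda_R(v)$ all $q_w$ are at most $q_c+3\epsilon$, and the
counts are within $C(Rh)^d$ of independent Poisson counts in total variation. Fixing one observation
in $v$ only lowers the other counts. So the exposure is at most $a_R(q_c+3\epsilon)+o(1)$, and
Theorem~\ref{thm:var} gives
\[
\limsup\Var\bar T\le Ca_R(q_c+3\epsilon).
\]
The function $a_R$ is a polynomial, and $a_R(q_c)\to0$ as $R\to\infty$ by (P). Let $\epsilon\to0$,
and then $R\to\infty$. \qed

\begin{thebibliography}{99}\small
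\bibitem[Ahlberg(2014)]{ahlberg} D. Ahlberg. Partially observed Boolean sequences and noise
sensitivity. \emph{Combin. Probab. Comput.} 23, 2014.
\bibitem[Ahlberg et al.(2014)]{abgm} D. Ahlberg, E. Broman, S. Griffiths and R. Morris. Noise
sensitivity in continuum percolation. \emph{Israel J. Math.} 201, 2014.
\bibitem[Alexander(1996)]{alexander} K. Alexander. Boundedness of level lines for two-dimensional
random fields. \emph{Ann. Probab.} 24, 1996.
\bibitem[Barbour and Hall(1984)]{bh} A. Barbour and P. Hall. On the rate of Poisson convergence.
\emph{Math. Proc. Cambridge Philos. Soc.} 95, 1984.
\bibitem[Ben-David et al.(2006)]{bendavid} S. Ben-David, U. von Luxburg and D. P\'al. A sober look
at clustering stability. \emph{COLT}, 2006.
\bibitem[Ben-Hur et al.(2002)]{benhur} A. Ben-Hur, A. Elisseeff and I. Guyon. A stability based
method for discovering structure in clustered data. \emph{Pacific Symp. Biocomputing}, 2002.
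\bibitem[Benjamini et al.(1999)]{bks} I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of
Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 1999.
\bibitem[B\"uhlmann and Yu(2002)]{buhlmann} P. B\"uhlmann and B. Yu. Analyzing bagging.
\emph{Ann. Statist.} 30, 2002.
\bibitem[Chen et al.(2017)]{chen} Y.-C. Chen, C. Genovese and L. Wasserman. Density level sets:
asymptotics, inference, and visualization. \emph{J. Amer. Statist. Assoc.} 112, 2017.
\bibitem[Garban and Vanneuville(2020)]{gv} C. Garban and H. Vanneuville. Bargmann--Fock percolation
is noise sensitive. \emph{Electron. J. Probab.} 25, 2020.
\bibitem[Grimmett(1999)]{grimmett} G. Grimmett. \emph{Percolation}, 2nd ed. Springer, 1999.
\bibitem[Grimmett and Marstrand(1990)]{gm} G. Grimmett and J. Marstrand. The supercritical phase of
percolation is well behaved. \emph{Proc. Roy. Soc. London A} 430, 1990.
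\bibitem[Hartigan(1975)]{hartigan} J. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.
\bibitem[Heydenreich and Matzke(2020)]{hm} M. Heydenreich and K. Matzke. Critical site percolation
in high dimension. \emph{J. Stat. Phys.} 181, 2020.
\bibitem[Hoeffding(1948)]{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem[Kim et al.(2016)]{kim} J. Kim, Y.-C. Chen, S. Balakrishnan, A. Rinaldo and L. Wasserman.
Statistical inference for cluster trees. \emph{NeurIPS}, 2016.
\bibitem[K\"ohler-Schindler and Tassion(2023)]{kst} L. K\"ohler-Schindler and V. Tassion. Crossing
probabilities for planar percolation. \emph{Duke Math. J.} 172, 2023.
\bibitem[Last et al.(2023)]{lpy} G. Last, G. Peccati and D. Yogeshwaran. Phase transitions and noise
sensitivity on the Poisson space via stopping sets and decision trees. \emph{Random Structures
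Algorithms} 63, 2023.
\bibitem[Last and Penrose(2017)]{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.
\bibitem[Monti et al.(2003)]{monti} S. Monti, P. Tamayo, J. Mesirov and T. Golub. Consensus
clustering. \emph{Machine Learning} 52, 2003.
\bibitem[OpenAI(2026)]{openai} OpenAI. Critical bond and site percolation on the cubic lattice.
Preprint, github.com/openai/math, 2026.
\bibitem[Politis and Romano(1994)]{politis} D. Politis and J. Romano. Large sample confidence regions
based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 1994.
\bibitem[Rinaldo et al.(2010)]{rsnw} A. Rinaldo, A. Singh, R. Nugent and L. Wasserman. Stability of
density-based clustering. arXiv:1011.2771, 2010.
\bibitem[Schramm and Steif(2010)]{ss} O. Schramm and J. Steif. Quantitative noise sensitivity and
exceptional times for percolation. \emph{Ann. of Math.} 171, 2010.
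\end{thebibliography}
\end{document}
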